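# Consensus Thresholds for Unstable Linear Agents When Only a Fraction of the Sampled Directed Topologies Contain a Spanning Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers $N\ge3$ identical stabilizable linear agents that measure relative states and exchange messages every $h$ time units over a switching directed graph. No leader is designated. Among any $k$ consecutive sampled topologies, at least $dk-T_0$ are assumed to contain a directed spanning tree, where $0<d\le1$ and $T_0\ge1$. Let $\lambda$ be the spectral abscissa of the agents. It is proved that the existence of a protocol, linear or nonlinear, achieving consensus uniformly over these switching sequences is governed by a threshold on $\lambda h$. Up to absolute constant factors, the threshold is $d\ln(e\kappa)/(N\kappa)$, where $\kappa=\min\{1+T_0/N,1/d\}$. As $T_0\to\infty$ and then $d\to0$, it is asymptotic to $d^2\ln(1/d)/(4(N-2))$, uniformly in $N$. The lower bounds are attained by explicit protocols.

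## I. INTRODUCTION

A basic task of cooperative control is to relate the connectivity of a network to the dynamics that it can bring to agreement. Integrators need only a spanning tree in the union of the topologies over intervals of bounded length [2], [3]. Joint connectivity also suffices for several classes of linear agents without exponentially growing modes [4], [5]. For exponentially unstable agents the question is quantitative, because agreement must be produced faster than the open-loop dynamics destroy it.

Wen and Ugrinovskii [1] treated unstable agents without a designated leader. Every topology in their work contains a directed spanning tree, the roots may change, and consensus follows from a dwell time condition; see also [6]. They left open the case in which some topologies contain no spanning tree. Sufficient conditions under interrupted connectivity are available for leader-following systems [7], [9], [10] and for sufficiently long connected intervals [8]. These results concern particular protocols. They do not determine how much instability can be tolerated when the protocol is chosen freely.

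The closest protocol-independent results come from distributed computing, and they assume a spanning tree in every round. Charron-Bost, Függer and Nowak [11], [12] halve the disagreement every $N-1$ rounds. Függer, Nowak and Schwarz [13] show that no algorithm can guarantee a better rate than one halving every $N-2$ rounds. If only a fraction $d$ of the rounds contain a spanning tree, one might therefore expect an optimal rate of order $d/N$.

This paper determines the optimal rate up to absolute constants, and shows that this expectation is false in general. We work with sampled relative measurements, unrestricted messages between neighbors, and convergence that is uniform in the switching sequence. Suppose that $N\ge3$, $T_0\ge1$, and any $k$ consecutive samples include at least $dk-T_0$ with a spanning tree. The critical open-loop growth rate per sample then has the order

$$\frac dN\cdot\frac{\ln(e\kappa)}{\kappa},\qquad \kappa=\min\Big\{1+\frac{T_0}{N},\frac1d\Big\}.$$

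It is linear in $d$ when the spanning trees are evenly spread in time. When they may arrive in long bursts, it is quadratic in $d$ up to a logarithm. The exact leading constant is obtained in two asymptotic regimes. The bound for long bursts persists under a dwell time of $N-2$ samples.

The loss arises because an agent cannot tell whether a tree that it observes spans the whole network. The necessary conditions exploit this through chains of indistinguishable switching sequences. Such chains are a standard tool in distributed computing, and our starting point is a path construction of the type used in [13]. The new feature is that adjacent sequences contain very different numbers of spanning trees. The protocols use the coordinates $e^{-At}x$, as in [4], and reconstruct past root components locally, as in [14], [15]. They remain effective although many of these reconstructions are wrong.

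Section II gives the graph-theoretic background and formulates the problem. Section III contains the main results. Section IV evaluates the bounds for an aircraft model, and Section V concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\eta^*$ is the conjugate transpose of $\eta$, and $\lambda(A)$ is the largest real part of an eigenvalue of $A$. We assume $N\ge3$ and write $m=N-2$, so that $m\ge N/3$.

## II. PRELIMINARIES AND PROBLEM FORMULATION

### A. Preliminaries

All graphs are directed and have node set $\mathcal V=\{1,\dots,N\}$. A graph is *rooted* if it contains a directed spanning tree. A set of nodes is *closed* if no edge enters it from outside. A *source component* is a closed strongly connected component.

Every nonempty closed set contains a source component, and a graph is rooted exactly when it has only one source component. In that case, the smallest node of the component is called the *leader* of the graph.

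A *word* is a finite sequence of graphs. Given graphs $\mathcal G_1,\mathcal G_2,\dots$, let $\mathcal N_j(s)$ be the set of in-neighbors of $j$ in $\mathcal G_s$. For an agent $i$ and an integer $k\ge0$, define

$$S_k=\{i\},\qquad S_{s-1}=S_s\cup\bigcup_{j\in S_s}\mathcal N_j(s),\quad s=k,\dots,1 .$$

The *view* of $(i,k)$ is the family of sets $\mathcal N_j(s)$ with $1\le s\le k$ and $j\in S_s$. It contains the view of $(j,s)$ for each $j\in S_s$.

Sample $s$ is *expanding* for $(i,k)$ if $S_{s-1}\ne S_s$. Otherwise $S_s$ is closed in $\mathcal G_s$, and the view determines the subgraph induced on $S_s$. A nonexpanding sample is *plausible* if this subgraph is rooted. Its leader is then called the *apparent leader*. A sample may be plausible even though $\mathcal G_s$ is not rooted.

Part (iii) of the following lemma is due to [11].

**Lemma 1.**

(i) At most $N-1$ samples are expanding for $(i,k)$.

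(ii) If $\mathcal G_s$ is rooted and $s$ is not expanding, then $s$ is plausible and its apparent leader is the leader of $\mathcal G_s$.

(iii) Suppose that $N-1$ of the graphs $\mathcal G_1,\dots,\mathcal G_{k_0}$ are rooted. Then the sets $S_0,S_0'$ of any two pairs $(i,k),(i',k')$ with $k,k'\ge k_0$ intersect.

*Proof.* Each expanding sample adds a node, which gives (i). The source components of the subgraph induced on a closed set are the source components of the whole graph lying in that set, which gives (ii).

If (iii) fails, then $S_s$ and $S_s'$ are disjoint for every $s\le k_0$. They cannot both be closed in a rooted graph. Hence $|S_0|+|S_0'|\ge2+(N-1)$, a contradiction. ∎

### B. Problem formulation

The agents are described by

$$\dot x_i(t)=Ax_i(t)+Bu_i(t),\qquad x_i(t)\in\mathbf R^n,\quad i\in\mathcal V. \tag{1}$$

Let $t_k=kh$ with $h>0$, and let $\mathcal G_k$ be the topology at $t_k$, $k\ge1$. At this instant each agent measures the relative states of its in-neighbors and receives all their earlier data. Its data are therefore $I_i(0)=\varnothing$ and

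$$I_i(k)=\Big(I_i(k-1),\ \big(j,\ x_j(t_k)-x_i(t_k),\ I_j(k-1)\big)_{j\in\mathcal N_i(k)}\Big).$$

A *protocol* is any family of control laws

$$u_i(t)=\phi_i\big(t,I_i(k)\big),\qquad t\in[t_k,t_{k+1}), \tag{2}$$

that are integrable in $t$ on each sampling interval. The sample-and-hold version of the static protocol of [1], with unit edge weights, is a special case.

Induction on $k$ gives two properties of every protocol.

- **(P1)** The data $I_i(k)$ and the state $x_i(t_k)$ are determined by the view of $(i,k)$ and the initial states $x_j(0)$, $j\in S_0$.
- **(P2)** Adding a vector $v$ to every initial state leaves all inputs unchanged and adds $e^{At}v$ to every state.

Write $\Delta(t)=\max_{i,j}\|x_i(t)-x_j(t)\|$.

**Definition 1.** A protocol achieves *uniform consensus* over a set $\Sigma$ of switching sequences if, for each initial condition, $\sup_\Sigma\Delta(t)\to0$ as $t\to\infty$.

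**Assumption 1.** There are constants $0<d\le1$ and $T_0\ge1$ such that, for every $k$, any $k$ consecutive graphs include at least $dk-T_0$ rooted graphs.

The set of all such sequences is denoted by $\Sigma(d,T_0)$.

**Remark 1.** Assumption 1 has the form of the duration constraint used for denial-of-service attacks in [16]. The number $d$ is a duty ratio, and $T_0$ measures how irregularly the rooted graphs may occur. Their roots are arbitrary, as are all the other graphs.

**Remark 2.** The dwell time design of [1] gives convergence that is uniform in the switching signal, and this requirement matters here. Stabilizing consensus algorithms [17] eventually reach exact agreement on each sequence in $\Sigma(d,T_0)$, but without a uniform bound on the time needed. They therefore give no uniform bound on the transient of unstable agents.

## III. MAIN RESULTS

The control problem is first reduced to agreement on bits. Two agreement rules and an obstruction are then constructed, and these are combined in the main theorems.

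### A. Reduction to Agreement Rules

**Definition 2.** A *rule of length $L$* assigns a number $f_i(\sigma,b)\in[0,1]$ to each agent $i$, word $\sigma$ of length $L$, and $b\in\{0,1\}^N$. This number depends only on $i$, the view of $(i,L)$, and the bits $b_j$, $j\in S_0$. If these bits coincide, it equals their common value. The *error* of the rule is

$$\varepsilon(\sigma)=\max_{b,i,j}|f_i(\sigma,b)-f_j(\sigma,b)|.$$

The usual layer-cake formula extends a rule to $y\in\mathbf R^N$:

$$F_i(\sigma,y)=\underline y+\int_{\underline y}^{\infty}f_i(\sigma,b(a))\,da .$$

Here $b_j(a)=1$ exactly when $y_j>a$, and $\underline y$ is any number not exceeding $\min_{j\in S_0}y_j$. The choice of $\underline y$ does not affect $F_i$.

The value $F_i$ depends only on the view and on $(y_j)_{j\in S_0}$. It lies in $[\min y,\max y]$, and adding a constant to all $y_j$ adds that constant to $F_i$. Taking $\underline y=\min y$ for all agents gives

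$$|F_i(\sigma,y)-F_j(\sigma,y)|\le\varepsilon(\sigma)(\max y-\min y). \tag{3}$$

**Lemma 2.** Let $(A,B)$ be stabilizable, and fix a rule of length $L$. Split each sequence in $\Sigma$ into consecutive words $\sigma_1,\sigma_2,\dots$ of length $L$. Suppose that there are constants $c$ and $\gamma>\lambda(A)h$ such that

$$\varepsilon(\sigma_1)\cdots\varepsilon(\sigma_l)\le ce^{-\gamma lL} \tag{4}$$

for all $l$ and all sequences in $\Sigma$. Then a protocol depending only on $A,B,h$ and the rule satisfies, for some $c',\mu>0$,

$$\Delta(t)+\max_i\|u_i(t)\|\le c'e^{-\mu t}\Delta(0)\quad\text{throughout }\Sigma. \tag{5}$$

*Proof.* Choose $K$ such that $A+BK$ is Hurwitz. Put $\xi_i^0=x_i(0)$ and $\xi_i^{l+1}=F_i(\sigma_{l+1},\xi^l)$, with $F_i$ applied to each of the $n$ coordinates. For $t\in[t_{lL},t_{(l+1)L})$, set

$$\delta_i(t)=x_i(t)-e^{At}\xi_i^l,\qquad u_i(t)=K\delta_i(t).$$

Then $\delta_i(0)=0$ and $\dot\delta_i=(A+BK)\delta_i$ within each block. At $t=t_{(l+1)L}$, the variable $\delta_i$ jumps by $-e^{At}(\xi_i^{l+1}-\xi_i^l)$.

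To see that this law has the form (2), assume that each $\delta_j(t_{lL})$ is determined by $I_j(lL)$. For an edge from $j$ to $j'$ at a sample $k\in(lL,(l+1)L]$,

$$e^{At_k}(\xi_j^l-\xi_{j'}^l)=x_j(t_k)-x_{j'}(t_k)-\delta_j(t_k^-)+\delta_{j'}(t_k^-).$$

The right side is determined by $I_{j'}(k)$. By summing along edges of its view, agent $i$ obtains $\xi_j^l-\xi_i^l$ for every $j$ on which $F_i$ depends. It can thus compute $\xi_i^{l+1}-\xi_i^l$, and hence $\delta_i(t_{(l+1)L})$.

By (3) and (4), the range of each coordinate of $\xi_1^l,\dots,\xi_N^l$ is $O(e^{-\gamma lL})\Delta(0)$. The same bound holds for $\xi_i^{l+1}-\xi_i^l$. Since $\gamma>\lambda(A)h$, the jumps of $\delta_i$ decay exponentially, and so does $\delta_i$. Now (5) follows from $x_i-x_j=\delta_i-\delta_j+e^{At}(\xi_i^l-\xi_j^l)$. ∎

**Lemma 3.** Suppose that some protocol for (1) achieves uniform consensus over $\Sigma(d,T_0)$. Then some rule satisfies (4) on this set with $c=1$ and $\gamma=\lambda(A)h$.

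*Proof.* Choose $\eta\ne0$ with $\eta^*A=\zeta\eta^*$ and $\operatorname{Re}\zeta=\lambda(A)$, and a real vector $v$ with $\eta^*v\ne0$. Let $X_i(\sigma,b)$ be the state $x_i(t_L)$ under the word $\sigma$ when $x_j(0)=b_jv$ for all $j$. Define $f_i(\sigma,b)$ as the projection onto $[0,1]$ of

$$\operatorname{Re}\frac{\eta^*\big(X_i(\sigma,b)-X_i(\sigma,0)\big)}{e^{\zeta t_L}\,\eta^*v}.$$

By (P1) and (P2), this is a rule.

Only finitely many initial conditions are involved. Definition 1 therefore gives $\varepsilon(\sigma)\le e^{-\lambda(A)hL}$ for every initial word of a sequence in $\Sigma(d,T_0)$, once $L$ is large enough. Since $\Sigma(d,T_0)$ is invariant under shifts, this bound applies to every block. ∎

### B. Two Agreement Rules

Both rules compute numbers $y_i(k)$ for $k=0,\dots,L$. To obtain $y_i(k)$, agent $i$ runs a recursion $z_0,\dots,z_k$ using its current view and sets $y_i(k)=z_k$. The recursion is recomputed from the beginning for each $k$, so a sample is discarded once it ceases to be plausible.

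If sample $s$ is not plausible, then $z_s=z_{s-1}$. If it is plausible with apparent leader $r$, the update uses

$$\hat y_s=y_r(s-1).$$

This number is computable because $r\in S_{s-1}$.

The first rule uses a dead zone. Its error bound does not depend on how many graphs fail to be rooted.

**Lemma 4.** For all positive integers $M$ and $L$, there is a rule of length $L$ with $\varepsilon(\sigma)\le4N/M$ whenever $\sigma$ contains at least $M$ rooted graphs.

*Proof.* Let $z_0=Mb_i$. At a plausible sample, put

$$z_s=\begin{cases}z_{s-1}+\operatorname{sgn}(\hat y_s-z_{s-1}),&|\hat y_s-z_{s-1}|\ge N,\\ z_{s-1},&\text{otherwise.}\end{cases}$$

All values belong to $\{0,\dots,M\}$, and $f_i=y_i(L)/M$ is a rule.

For the analysis, put $U_0=M+N-1$ and $V_0=-(N-1)$. Suppose that $\mathcal G_s$ is rooted with leader $r$, and let $y=y_r(s-1)$. Decrease $U$ by one if $U_{s-1}\ge y+2N$, and increase $V$ by one if $V_{s-1}\le y-2N$. In all other cases leave these numbers unchanged.

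We prove $V_k\le y_i(k)\le U_k$ for all $i$ by induction on $k$. Fix $(i,k)$, and let $e_s$ count its expanding samples among $1,\dots,s$. We claim that

$$z_s\le U_s-(N-1)+e_s,\qquad 0\le s\le k. \tag{6}$$

This holds at $s=0$. For the step from $s-1$ to $s$, there are three cases.

1. *The sample is expanding.* Then $z$ is unchanged, $U$ decreases by at most one, and $e_s=e_{s-1}+1$.
2. *It is not expanding and $U_s=U_{s-1}$.* Only an increase of $z$ needs checking. In that event $z_s\le\hat y_s-(N-1)$, and $\hat y_s\le U_{s-1}$ by the induction on $k$.
3. *It is not expanding and $U_s=U_{s-1}-1$.* By Lemma 1(ii), the sample is plausible and $\hat y_s\le U_{s-1}-2N$. Either $z$ decreases by one, or $z_s\le\hat y_s+N-1\le U_s-N$.

This proves (6). Since $e_k\le N-1$, we get $y_i(k)\le U_k$. The lower bound is symmetric.

The difference $U-V$ starts at $M+2N-2$ and never increases. While it is at least $4N$, every rooted sample reduces it by at least one. It is therefore below $4N$ after $M$ rooted samples. ∎

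The second rule gains a fixed factor from every rooted graph after the first $m$, wherever these graphs occur in the block.

**Lemma 5.** Let $0<q<1$ and $q^L\ge4N(1-q)$. There is a rule of length $L$ such that $\varepsilon(\sigma)\le q^{R-m}$ for every word $\sigma$, where $R$ is its number of rooted graphs.

*Proof.* Let $z_0\in\{0,\frac12,1\}$ be the midpoint of the smallest and largest bits in $S_0$. At a plausible sample, put

$$z_s=qz_{s-1}+(1-q)\hat y_s.$$

All values lie in $[0,1]$, and $f_i=y_i(L)$ is a rule. The assertion is trivial for $R\le m$.

Otherwise, fix $b$ and let $k_0$ be the position of the $(N-1)$th rooted graph. By Lemma 1(iii), the starting values $z_0=0$ and $z_0=1$ cannot both occur among the pairs $(i,k)$ with $k\ge k_0$. After complementing all bits if necessary, all these pairs have $z_0\le\frac12$. Since $1-z_s\ge q(1-z_{s-1})$, they satisfy

$$0\le z_{k_0}\le1-q^{k_0}/2. \tag{7}$$

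Define a center and a radius by $\pi_{k_0}=\frac12-\frac14q^{k_0}$ and $C_{k_0}=q/2$. For $s>k_0$, leave both unchanged if $\mathcal G_s$ is not rooted. If $\mathcal G_s$ is rooted with leader $r$, put

$$\pi_s=q\pi_{s-1}+(1-q)y_r(s-1),\qquad C_s=qC_{s-1}.$$

We prove $|y_i(k)-\pi_k|\le C_k$ for all $i$ by induction on $k\in[k_0,L]$. Fix $(i,k)$ and consider the margin $E_s=C_s-|z_s-\pi_s|$. By (7),

$$E_{k_0}\ge q^{k_0}/4-(1-q)/2.$$

For $k_0<s\le k$, the induction hypothesis gives $|y_j(s-1)-\pi_{s-1}|\le C_{s-1}$ for every $j$. There are four cases.

1. *The graph is not rooted and the sample is not plausible.* Then $E_s=E_{s-1}$.
2. *The graph is not rooted and the sample is plausible.* Then $|z_s-\pi_s|\le q|z_{s-1}-\pi_{s-1}|+(1-q)C_{s-1}$, so $E_s\ge qE_{s-1}$.
3. *The graph is rooted and the sample is not expanding.* By Lemma 1(ii), $z$ and $\pi$ move toward the same number. Hence $E_s=qE_{s-1}$.
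4. *The graph is rooted and the sample is expanding.* The value $z$ is unchanged, while the center and the radius each change by at most $(1-q)C_{s-1}\le(1-q)/2$. Hence $E_s\ge E_{s-1}-(1-q)$.

The last case occurs at most $N-1$ times. Iterating these inequalities yields

$$E_k\ge q^k/4-N(1-q)\ge0,$$

which completes the induction. Thus $\varepsilon(\sigma)\le2C_L=q^{R-m}$. ∎

### C. An Obstruction for All Protocols

An agent is *deaf* in a word if it has no in-neighbor in any graph of that word.

**Definition 3.** A *bridge* from $p$ to $p'\neq p$, of *width* $D$ and *duration* $T$, consists of words $\sigma^1,\dots,\sigma^D$ of length $T$ and agents $p=i_0,i_1,\dots,i_D=p'$ such that:

- consecutive agents are distinct;
- $p$ is deaf in $\sigma^1$, and $p'$ is deaf in $\sigma^D$;
- for $1\le l<D$, the pair $(i_l,T)$ has the same view in $\sigma^l$ and $\sigma^{l+1}$.

Bridges can be *refined*. For each $l$, take a bridge from $i_{l-1}$ to $i_l$, with a duration $T'$ common to all $l$, and prefix its words by $\sigma^l$. The resulting lists, placed one after another, form a bridge from $p$ to $p'$ of duration $T+T'$. Indeed, within one list the prefix is common, so equal views of the suffixes give equal views of the whole words. At the junction of two lists, $i_l$ has the same view of the prefixes and is deaf in both suffixes.

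A single word of edgeless graphs, possibly the empty word, is a bridge of width one. Inserting edgeless graphs at the same positions in all words of a bridge gives another bridge.

**Lemma 6.** Let $\mathcal W$ be a set of words of length $T$ whose infinite concatenations all belong to $\Sigma$. Suppose that each ordered pair of distinct agents has a bridge of width at most $D$ with words in $\mathcal W$. If $\lambda(A)h>(\ln D)/T$, then every protocol has an initial condition for which $\sup_\Sigma\Delta(t)$ is unbounded in $t$.

*Proof.* For every $l$, repeated refinement gives a bridge from agent 1 to agent 2 of duration $lT$ and width at most $D^l$. Each of its words extends to a sequence in $\Sigma$.

Fix an initial condition and let $t=t_{lT}$. By (P1), adjacent words give the same state at time $t$ to the agent that links them. Consequently, $x_1(t)$ under the first word and $x_2(t)$ under the last word differ by at most $D^l\sup_\Sigma\Delta(t)$.

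The input of a deaf agent does not depend on the initial condition. Hence

$$\big\|e^{At}(x_1(0)-x_2(0))+g(t)\big\|\le D^l\sup_\Sigma\Delta(t),$$

where $g(t)$ is independent of the initial condition.

Apply this inequality first with all initial states zero, and then with $x_1(0)=v$ and the others zero, where $v$ is as in the proof of Lemma 3. The two suprema have sum at least

$$D^{-l}\|e^{At}v\|\ge\frac{|\eta^*v|}{\|\eta\|}\Big(\frac{e^{\lambda(A)hT}}{D}\Big)^l,$$

which tends to infinity. ∎

We now construct bridges. Given $p\ne p'$, label the other agents $a_1,\dots,a_m$. Let $\mathcal P$ be the path

$$p\to a_1\to\cdots\to a_m,$$

with $p'$ isolated. Adding the edge $p\to p'$ gives a rooted graph $\mathcal P_+$. Adding $p'\to p$ instead gives a rooted graph $\mathcal P_-$. For an integer $u\ge1$, with powers denoting repetition, consider the words

$$\sigma^1=\mathcal P_+^{\,um},\qquad \sigma^2=\mathcal P^{(u-1)m}\,\mathcal P_-^{\,m}. \tag{8}$$

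Agent $p$ is deaf in the first word, and $p'$ is deaf in the second.

For the pair $(a_m,um)$, the sets $S_s$ with $s>(u-1)m$ lie in $\{a_1,\dots,a_m\}$. These nodes have the same in-neighbors in all three graphs. For $s\le(u-1)m$, we have $S_s=\mathcal V\setminus\{p'\}$, and these nodes have the same in-neighbors in $\mathcal P$ and $\mathcal P_+$.

Thus (8) is a bridge of width two, linked by $a_m$. Its words contain $um$ and $m$ rooted graphs, respectively.

The next lemma chooses $u$ according to the number of rooted graphs that a word still needs. Put $c_1=2$, and for $J\ge2$ let $c_J$ be the larger root of

$$(c_J-2)^2=c_Jc_{J-1}. \tag{9}$$

Then $c_J\ge2$ and $c_J-c_{J-1}=4-4/c_J\ge2$. It follows that $c_J\to\infty$ and $c_J/J\to4$.

**Lemma 7.** Let $\nu\ge0$, $J\ge1$ and $\ell\ge\nu^2/c_J+2\nu$ be integers. Each ordered pair of distinct agents has a bridge of duration $\ell m$ and width at most $\binom{\nu+J}{J}$ in which every word contains at least $\nu m$ rooted graphs. All graphs used are directed forests, and each is held for a multiple of $m$ samples.

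*Proof.* We use induction on $\nu$, for all $J$ and $\ell$ together. For $\nu=0$, take the edgeless bridge.

For $\nu\ge1$, put $u=\lceil2\nu/c_J\rceil$, so that $1\le u\le\nu$. We refine (8) by two bridges of duration $(\ell-u)m$.

After $\sigma^2$, use the bridge with parameters $(\nu-1,J)$. It exists because $u\le2\nu/c_J+1$ implies

$$\ell-u\ge(\nu-1)^2/c_J+2(\nu-1).$$

If $J=1$, then $u=\nu$, and the edgeless bridge suffices after $\sigma^1$. If $J\ge2$, use the parameters $(\nu-u,J-1)$ after $\sigma^1$. This is permitted because (9) gives

$$\frac{(\nu-u)^2}{c_{J-1}}+2(\nu-u)\le\frac{\nu^2(c_J-2)^2}{c_J^2c_{J-1}}+2\nu-u=\frac{\nu^2}{c_J}+2\nu-u\le\ell-u.$$

Every resulting word contains at least $\nu m$ rooted graphs. The total width is at most

$$\binom{\nu+J-1}{J}+\binom{\nu+J-1}{J-1}=\binom{\nu+J}{J}.$$

The last assertion of the lemma is preserved at every step. ∎

### D. The Consensus Threshold

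**Theorem 1.** Let $N\ge3$, $0<d\le1$ and $T_0\ge1$. There is a number $\Lambda=\Lambda_N(d,T_0)$ such that the following hold for every stabilizable pair $(A,B)$ and every $h>0$.

(i) If $\lambda(A)h<\Lambda$, some protocol (2) achieves uniform consensus over $\Sigma(d,T_0)$, with the exponential estimate (5).

(ii) If $\lambda(A)h>\Lambda$, no protocol (2) achieves uniform consensus over $\Sigma(d,T_0)$.

Moreover, with $\kappa=\min\{1+T_0/N,1/d\}$,

$$\frac1{90}\,\frac{d\ln(e\kappa)}{N\kappa}\ \le\ \Lambda\ \le\ 36\,\frac{d\ln(e\kappa)}{N\kappa}. \tag{10}$$

*Proof.* Define $\Lambda$ as the supremum of $\lambda(A)h$ over all triples $(A,B,h)$, of any dimensions, for which uniform consensus over $\Sigma(d,T_0)$ is achievable. Then (ii) holds by definition.

If $\lambda(A)h<\Lambda$, there is an achievable triple with $\lambda(A')h'>\lambda(A)h$. Lemma 3 turns its protocol into a rule, and Lemma 2 applies this rule to $(A,B,h)$. This proves (i). Lemma 2, applied to scalar agents, also shows that $\Lambda\ge\gamma$ whenever a rule satisfies (4) on $\Sigma(d,T_0)$.

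*First lower bound.* Let $M>4N$ be an integer and $L=\lceil(M+T_0)/d\rceil$. Every block of length $L$ contains at least $M$ rooted graphs. Lemma 4 gives

$$\Lambda\ge\frac{\ln(M/(4N))}{\lceil(M+T_0)/d\rceil}. \tag{11}$$

If $\kappa=1+T_0/N$, take $M=\lceil4e\kappa N\rceil$. The numerator is at least $\ln(e\kappa)$, and the denominator is at most $(M+T_0+1)/d\le12\kappa N/d$. This proves the lower bound in (10) in that case.

*Second lower bound.* Define $w>0$ by

$$we^w=\frac1{6d}, \tag{12}$$

and put $L=\lceil2m/d\rceil$ and $q=e^{-w/L}$. Then

$$4N(1-q)\le4Nw/L\le6dw=q^L,$$

so Lemma 5 applies. The product of the errors of $l$ consecutive blocks is at most $q^{dlL-T_0-lm}$. Hence (4) holds with $c=q^{-T_0}$ and $\gamma=(w/L)(d-m/L)$. Since $2m/d\le L\le(2+d)m/d$,

$$\Lambda\ge\gamma\ge\frac{d^2w}{(4+2d)m}. \tag{13}$$

Equation (12) implies $w>1/7$. Therefore

$$\ln(e/d)=1+\ln6+\ln w+w\le\ln6+2w\le15w.$$

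Thus $\Lambda\ge d^2\ln(e/d)/(90N)$, which is the lower bound in (10) when $\kappa=1/d$.

*First upper bound.* Take (8) with $u=1$, and insert $\lfloor1/d\rfloor-1$ edgeless graphs after every graph. All infinite concatenations of such words belong to $\Sigma(d,1)$. Lemma 6 gives

$$\Lambda\le\frac{\ln2}{m\lfloor1/d\rfloor}\le\frac{6d\ln2}{N}.$$

This proves the upper bound in (10) when $\kappa<6$.

*Second upper bound.* Let $\nu\ge1$ be an integer such that

$$\vartheta:=d(\nu+5)/2\le1,\qquad T_0\ge(1+\vartheta)\nu m. \tag{14}$$

Lemma 7 with $J=1$ supplies bridges of width at most $\nu+1$ and duration $T'=m\nu(\nu+5)/2$. Extend their words by edgeless graphs to length $T=m\lfloor\nu/d\rfloor\ge T'$.

In a concatenation of these words, any $k$ consecutive samples contain the first $T'$ samples of at least $(k-T')/T-1$ words. Each such segment contains at least $\nu m\ge dT$ rooted graphs. The total is therefore at least

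$$dk-dT'-dT\ge dk-T_0.$$

Lemma 6 now gives

$$\Lambda\le\frac{\ln(\nu+1)}{m\lfloor\nu/d\rfloor}. \tag{15}$$

If $\kappa\ge6$, take $\nu=\lfloor\kappa/3\rfloor$. Then $(\nu+5)/2\le\kappa\le1/d$ and $2\nu m\le(\kappa-1)N\le T_0$, so (14) holds. Substituting $\nu+1\le\kappa$, $m\ge N/3$ and $\lfloor\nu/d\rfloor\ge\kappa/(12d)$ into (15) completes the proof. ∎

The threshold is nonincreasing in $T_0$. Denote its limit as $T_0\to\infty$ by $\Lambda_N(d,\infty)$. The next theorem identifies the leading constant in two regimes.

**Theorem 2.** Let $N\ge3$.

(i) Along any sequence of parameters with $T_0/N\to\infty$ and $dT_0/N\to0$,

$$\Lambda_N(d,T_0)=(1+o(1))\,\frac d{T_0}\ln\frac{T_0}N .$$

(ii) For $0<d<1/2$ and $w$ as in (12),

$$\frac{d^2w}{(4+2d)(N-2)}\le\Lambda_N(d,\infty)\le\frac{d^2\ln(4e/d)}{(4-8d)(N-2)}. \tag{16}$$

In particular, as $d\to0$, uniformly in $N$,

$$\Lambda_N(d,\infty)=(1+o(1))\,\frac{d^2\ln(1/d)}{4(N-2)}. \tag{17}$$

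(iii) Let $0<d<1/2$ and let $(A,B)$ be stabilizable. If $\lambda(A)h$ is below the left side of (16), a single protocol achieves uniform consensus over $\Sigma(d,T_0)$ for every $T_0$.

If $\lambda(A)h$ is above the right side, there is a $T_0$ such that every protocol has unbounded worst-case disagreement over $\Sigma(d,T_0)$ from some initial condition. This remains true if the topologies are restricted to directed forests with a dwell time of at least $N-2$ samples.

*Proof.* For (i), fix $0<\alpha<1$. Taking $M=\lceil\alpha T_0\rceil$ in (11) gives

$$\Lambda\ge\frac{1-o(1)}{1+\alpha}\,\frac d{T_0}\ln\frac{T_0}N.$$

Next take $\nu=\lfloor(1-\alpha)T_0/m\rfloor$. Then $\nu\to\infty$ and $\vartheta\to0$, so (14) eventually holds. By (15),

$$\Lambda\le\frac{1+o(1)}{1-\alpha}\,\frac d{T_0}\ln\frac{T_0}N.$$

Letting $\alpha\to0$ proves (i).

The lower bound in (16) is (13). The rule and the exponent used there do not depend on $T_0$, which also proves the first assertion of (iii).

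For the remaining assertions, fix $0<\beta<4/d-8$. For large $J$, put $\nu=\lfloor\beta J\rfloor$ and $\ell=\lfloor\nu/d\rfloor$. Since $c_J/J\to4$ and $\beta/4+2<1/d$, we eventually have

$$\nu^2/c_J+2\nu=\big(\beta/4+2+o(1)\big)\nu\le\ell.$$

Lemma 7 gives bridges of duration $T=\ell m$ whose words contain at least $\nu m\ge dT$ rooted graphs. In a concatenation, any $k$ consecutive samples contain at least $k/T-2$ whole words. All infinite concatenations therefore belong to $\Sigma(d,2T)$. They consist of directed forests and have dwell time at least $m$.

The widths are at most $D=\binom{\nu+J}J$, and

$$\ln D\le J\ln\big(e(\beta+1)\big)\le J\ln(4e/d).$$

Since $T/J\to\beta m/d$,

$$\limsup_{J\to\infty}\frac{\ln D}T\le\frac{d\ln(4e/d)}{\beta m}.$$

Suppose that $\lambda(A)h$ exceeds the right side of (16). Choose $\beta$ close enough to $4/d-8$, and then $J$ large enough, that $\lambda(A)h>(\ln D)/T$. Lemma 6 proves the second assertion of (iii) and the upper bound in (16).

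Finally, $w/\ln(1/d)\to1$ as $d\to0$, and $w$ does not depend on $N$. This gives (17). ∎

The same constructions show how little a fixed number of spanning trees guarantees when their positions are unknown.

**Corollary 1.** Let $N\ge3$ and let $R$ be a positive integer. For every sufficiently large $L$, let $\varepsilon^*$ be the infimum, over rules of length $L$, of the worst error on words containing at least $R$ rooted graphs. Then

$$\frac1{\lceil R/(N-2)\rceil+1}\le\varepsilon^*\le\frac{4N}R.$$

*Proof.* The upper bound is Lemma 4. For the lower bound, use Lemma 7 with $J=1$ and $\nu=\lceil R/m\rceil$, and extend the words to length $L$ by edgeless graphs. With $b_p=0$ and $b_{p'}=1$, the outputs at the two ends of the bridge are 0 and 1. The errors of its at most $\nu+1$ words therefore sum to at least one. ∎

**Remark 3.** If the positions of the rooted graphs are known, the amortized midpoint algorithm of [12] gives the exponentially small error $2^{-\lfloor R/(N-1)\rfloor}$. Without that knowledge, it can be run on blocks long enough to contain $N-1$ rooted graphs. This gives

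$$\Lambda\ge\frac{\ln2}{\lceil(N-1+T_0)/d\rceil}. \tag{18}$$

By Theorem 1, this bound has the optimal order when $T_0=O(N)$. Its ratio to $\Lambda$ tends to zero as $T_0/N\to\infty$.

**Remark 4.** The dwell time in Theorem 2(iii) has the largest possible order, in agreement with the results on stable root components in [14], [15]. To see this, consider the rule of length $N$ that outputs the bit of the apparent leader of sample 1 if that sample is plausible, and the agent's own bit otherwise.

If one rooted graph is repeated $N$ times, some sample is nonexpanding, and then so are all earlier samples. The error on this word is thus zero by Lemma 1(ii). Under Assumption 1 and a dwell time of at least $2N-1$ samples, such a block occurs within a bounded time. Lemma 2 then gives uniform consensus for every stabilizable pair.

## IV. NUMERICAL EXAMPLE

Consider $N=5$ copies of the VTOL aircraft model used in [1], for which $\lambda(A)\approx0.276\ \mathrm s^{-1}$, and let $d=0.01$. The table evaluates the bounds of Section III directly; no simulation is involved.

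| Allowance $T_0$ | Bound | Consequence for uniform consensus |
|---|---|---|
| $1$ | (18) | achievable for $h\le5$ ms |
| at least $458$ | (15), with $\nu=100$ | impossible for $h\ge0.56$ ms |
| sufficiently large | (16), upper bound | impossible for $h\ge0.22$ ms |
| arbitrary and unknown | (16), with $w\approx2.08$ | achievable for $h\le0.06$ ms |

The guaranteed long-run fraction of rooted topologies is the same in every row. Allowing them to arrive in long bursts reduces the largest admissible sampling period by a factor of more than twenty, whichever protocol is used.

## V. CONCLUSIONS

For sampled networks of at least three stabilizable linear agents in which only a fraction of the topologies contain a spanning tree, uniform consensus is governed by a threshold on $\lambda(A)h$. This threshold has been determined up to absolute constants for all $N\ge3$, $0<d\le1$ and $T_0\ge1$, with its exact leading constant in two asymptotic regimes. Its dependence on the duty ratio changes from $d$ to $d^2\ln(1/d)$ as the connectivity becomes irregular.

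The exact threshold at fixed parameters, and solvability at the threshold itself, remain open. The protocols given here use agent identifiers, knowledge of $N$, and exact measurements and messages. It would be of interest to know whether the same rates can be attained with noisy measurements or short messages.
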